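# The Memory Cost of Overlap: Nearly Tight Streaming Bounds for Hybrid and Overlapping Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The conductance of a graph can be approximated to any constant accuracy in one pass over its edges with nearly-linear memory. We ask whether this survives when clusters may overlap, as in the hybrid ratio cut of Ameranis et al. (2022), which charges a price $\lambda$ per unit of shared volume. We show that an $\alpha$-approximation takes essentially $n/(\alpha\lambda)$ bits. That many suffice up to logarithmic factors, and that many are necessary up to a factor $\lambda^{o(1)}$, whenever $2\le\alpha\le 1/\lambda\le n$, $\lambda=o(1)$ and $\alpha=n^{o(1)}$. We also show that approximating vertex expansion within any factor $n^{o(1)}$ requires $n^{2-o(1)}$ bits. The lower bounds hold for randomized algorithms on insertion-only streams, both for finding a partition and for estimating its value. They rest on two constructions of graphs that decompose into many large matchings, each of which can be isolated by an overlap far smaller than the matching itself.

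## 1. Introduction

A large graph need not be stored in order to be partitioned. A single pass over its edges yields a cut sparsifier of nearly-linear size (Benczúr & Karger, 2015; Ahn & Guha, 2009), on which any edge-based ratio-cut objective can be optimized. To capture communities that share members, Ameranis et al. (2022) extended these objectives to boundaries made of both edges and vertices. Let $G=(V,E,w,\mu)$ be an undirected graph on $n$ vertices, with edge weights $w$ and vertex measure $\mu$.

**Definition 1** (Ameranis et al., 2022). *An* overlapping partition $[S,T]$ *is a pair of sets of positive measure whose union is $V$. Its cut edges are $\delta_E[S,T]=E(S\setminus T,T\setminus S)$, and its overlap is $\delta_V[S,T]=S\cap T$. Set*

$$q_E[S,T]=\frac{w(\delta_E[S,T])}{\min\{\mu(S),\mu(T)\}},\qquad q_V[S,T]=\frac{\mu(\delta_V[S,T])}{\min\{\mu(S),\mu(T)\}}.$$

The $\lambda$-HCUT problem minimizes $q_{G,\lambda}=q_E+\lambda q_V$, and its optimum is denoted $q(G,\lambda)$. The $\epsilon$-ORC problem minimizes $q_E$ subject to $q_V\le\epsilon$.

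A cut sparsifier does not preserve these quantities. In a sparsified clique, a vertex can be separated from the rest by placing its few remaining neighbors in the overlap. However, that partition is useless for clustering. A small summary might still retain every partition worth finding, at least approximately.

> **Question 1.** *How much more of a graph must be remembered in order to find a good overlapping partition, and how much of that cost can be avoided by accepting a worse approximation?*

**The cost of overlap** For the degree measure, we show that the answer is essentially $n/(\alpha\lambda)$ bits for approximation factor $\alpha$. The matching algorithm is simple: raise the price of overlap by a factor of about $\alpha$, then sample edges. Our main result is that, for $\alpha=n^{o(1)}$, nothing substantially better is possible.

**Vertex expansion and $\epsilon$-ORC** When the overlap must contain the whole boundary, almost no compression is possible. For every $\eta>0$, algorithms with $n^{2-\eta}$ bits lose a polynomial factor on vertex expansion. On $\epsilon$-ORC, they achieve no finite approximation even if the overlap budget is relaxed by a polynomial factor.

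**Techniques** We introduce *funnel graphs*. These are unions of matchings in which all the other edges leaving one side of a matching end in a small set. Placing that set in the overlap is cheap, and it exposes the matching alone. We construct one family with nearly optimal parameters and another with nearly quadratic density. A reduction from a hidden-parity problem then shows that an algorithm must spend nearly one bit per edge.

## 2. Related work

**Vertex cuts in small space.** Deciding $k$-vertex-connectivity in a stream takes $\tilde\Theta(kn)$ bits (Sun & Woodruff, 2015; Guha et al., 2015; Assadi & Shah, 2023). Oracles for pairwise vertex connectivities up to $k$ need $\Omega(kn)$ bits (Pettie et al., 2022). These lower bounds concern exact or nearly exact connectivity. We know of no earlier lower bound that excludes even a constant-factor approximation to vertex expansion in nearly-linear memory.

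**Sparsification.** Our upper bound adapts the sampling method of Benczúr & Karger (2015). It follows the use of that method for balanced directed graphs (Ikeda & Tanigawa, 2018; Cen et al., 2021), with $1/\lambda$ in the role of the balance. We claim no new technique for it.

**Induced matchings.** Funnel graphs are relatives of the graphs of Ruzsa & Szemerédi (1978), which Goel et al. (2012) brought to streaming lower bounds for matchings. In our setting, every vertex removed to isolate a matching must be paid for, so an induced matching alone gives no large gap. Our first construction starts from inclusion graphs, a familiar source of induced matchings (Quinn & Benjamin, 1997). The second uses lattice points on a sphere, an idea of Behrend (1946), and is close in spirit to Alon et al. (2012).

**Hidden parities.** The communication problem we use is a form of Boolean Hidden Hypermatching (Gavinsky et al., 2007; Verbin & Yu, 2011). The closest precedent for our argument is Assadi et al. (2017), who combined that problem with Ruzsa–Szemerédi graphs to study $(1+\epsilon)$-estimation of matching size.

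## 3. Overlapping Objectives in a Stream

An algorithm knows $V$ and the parameters of the problem. It reads the edges of a simple graph once, in adversarial order. Edge weights are positive integers bounded by a polynomial in $n$. Only memory is restricted, and the algorithm must succeed with probability at least $2/3$ on every input.

An *$\alpha$-approximation* is either a partition of value at most $\alpha$ times the optimum, or a number between the optimum and $\alpha$ times the optimum. Our algorithm produces both, and our lower bounds apply to each separately. For $\lambda$-HCUT, $\mu$ is always the weighted degree measure. Logarithms are binary, and $\tilde O$ hides powers of $\log n$.

**Theorem 1.** *Let $0<\lambda\le1$ and $0<\gamma<1$. One pass and $\tilde O(n/(\lambda\gamma^2))$ bits suffice to compute a reweighted subgraph $H$ such that, with high probability, $q_{H,\lambda}[S,T]$ is within a factor $1\pm\gamma$ of $q_{G,\lambda}[S,T]$ for all $[S,T]$. For $2\le\alpha\le1/\lambda$, one pass and $\tilde O(n/(\alpha\lambda))$ bits suffice for an $\alpha$-approximation to $\lambda$-HCUT.*

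Our main theorem shows that this trade-off is nearly optimal in both parameters at once.

**Theorem 2.** *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds. If $1/n\le\lambda\le c$ and $1\le\alpha\le\min\{1/\lambda,n^c\}$, then every one-pass $\alpha$-approximation algorithm for $\lambda$-HCUT uses at least*

$$\lambda^{\eta}\cdot\frac{n}{\alpha\lambda}$$

*bits. This holds even when all edge weights are $1$ or $\lceil1/\lambda\rceil$.*

The *vertex expansion* of an unweighted graph is the minimum of $q_V[S,T]$ over partitions with $\delta_E[S,T]=\emptyset$, where $\mu$ is the counting measure.

**Theorem 3.** *For every $\eta\in(0,1)$ there is $c>0$ such that, for all large $n$, each of the following tasks requires $n^{2-\eta}$ bits in one pass, on unweighted graphs with the counting measure:*

1. *computing an $n^c$-approximation to vertex expansion;*
2. *given $\epsilon$ in advance, returning $[S,T]$ with $q_V[S,T]\le n^c\epsilon$ and with $q_E[S,T]$ within any finite factor of the $\epsilon$-ORC optimum.*

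We do not determine the trade-off for $\alpha>n^c$, and we make no claim about multiple passes.

### 3.1. Nearly-Linear Memory

The simplest approach to $\lambda$-HCUT is to ignore overlap and return a cut of low conductance. Over a wide range of prices, no algorithm with comparable memory has an appreciably better guarantee.

**Corollary 4.** *Suppose $(\log n)^{\omega(1)}\le1/\lambda\le n^{o(1)}$. The best approximation factor for $\lambda$-HCUT in one pass and $\tilde O(n)$ bits is $\lambda^{-1+o(1)}$. It is attained by a non-overlapping partition.*

*Proof.* For fixed $\eta<1/2$, Theorem 2 shows that a factor $\lambda^{-1+2\eta}$ requires $n\lambda^{-\eta}$ bits, which exceeds $\tilde O(n)$.

For the upper bound, let $\Phi\le1$ be the minimum conductance. A cut sparsifier yields a cut of conductance at most $2\Phi$, so it suffices to show that $\Phi\le2q_{G,\lambda}[S,T]/\lambda$ for every $[S,T]$. This is immediate if $q_V[S,T]\ge1/2$. Otherwise, assume $\mu(S)\le\mu(T)$. The set $S\setminus T$ has measure between $\mu(S)/2$ and $\mu(T)$. The edges joining it to its complement $T$ weigh at most $w(\delta_E)+\mu(\delta_V)$. Hence $\Phi\le2(q_E+q_V)\le 2q_{G,\lambda}/\lambda$. □

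## 4. Space Lower Bounds

We state the three ingredients and derive Theorems 2 and 3 from them. The ingredients and Theorem 1 are proved in the Appendix.

### 4.1. Funnel Graphs

**Definition 2.** *A* $(\Delta,N,\kappa)$-funnel graph *is a bipartite graph with sides $X,Y$ whose edges are partitioned into matchings $M_1,\dots,M_\Delta$ of size $N$, with the following property. For each $i$ there is a set $C_i\subseteq Y$ with $|C_i|\le\kappa N$ such that every edge outside $M_i$ that shares its $X$-endpoint with an edge of $M_i$ has its $Y$-endpoint in $C_i$.*

To see why such graphs resist compression, suppose that a subgraph omits half of $M_i$. Let $A$ be the set of $X$-endpoints of the omitted edges. In the subgraph, $\kappa N$ vertices cover all edges leaving $A$. In the original graph, at least $N/2$ are needed.

Our first family achieves $\kappa=1/\beta$ with only slightly more than $\beta N$ vertices. This is the source of the sharp dependence on $\alpha$.

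**Lemma 5.** *For every $\zeta\in(0,1)$ there is $C\ge2$ such that, for all $\Lambda\ge2$ and $\beta\in[\Lambda^\zeta,\Lambda^2]$, there is a $(\lfloor\Lambda\rfloor,N,1/\beta)$-funnel graph on $\nu$ vertices with*

$$N\ge\lfloor\Lambda\rfloor,\qquad \nu\le C\beta\Lambda^\zeta N,\qquad \nu\le\Lambda^C.$$

The second family has nearly quadratically many edges.

**Lemma 6.** *For every $\zeta\in(0,1)$ there is $c'>0$ such that, for all large $\Lambda$, there is a $(\Delta,N,\Lambda^{-c'})$-funnel graph on at most $\Lambda$ vertices with $\Lambda^{1-\zeta}\le\Delta,N\le\Lambda$.*

### 4.2. Hidden Parities

Fix an integer $t\ge2$ and let $k=\lfloor N/(8t)\rfloor$. Choose the following independently and uniformly:

- strings $z^1,\dots,z^B\in\{0,1\}^N$;
- an index $i\in[B]$;
- a sequence $Q=(Q_1,\dots,Q_k)$ of disjoint $t$-subsets of $[N]$.

Define $p\in\{0,1\}^k$ by $p_j=\bigoplus_{a\in Q_j}z^i_a$. The next lemma is a direct-sum form of the bound of Verbin & Yu (2011).

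**Lemma 7.** *Let $N$ be sufficiently large in terms of $t$. Let $\Pi$ be an $s$-bit function of $(z^1,\dots,z^B)$, where $s\le10^{-6}BN^{1-1/t}$. Then $(\Pi,i,Q,p)$ is within total variation distance $1/100$ of $(\Pi,i,Q,u)$, where $u\in\{0,1\}^k$ is uniform and independent of everything else.*

### 4.3. Reduction to Overlapping Partitioning

**Theorem 8.** *Let $t\ge2$, and let $N$ be sufficiently large in terms of $t$. Suppose there is a $(\Delta,N,\kappa)$-funnel graph on $\nu\le n/2$ vertices, and let $\alpha\ge1$ satisfy $\alpha\kappa\le2^{-t-15}/t$. Then each of the following requires*

$$\Omega\!\left(\frac n\nu\cdot\Delta\cdot N^{1-1/t}\right)$$

*bits in one pass:*

1. *an $\alpha$-approximation to $\lambda$-HCUT, for $0<\lambda\le1/\Delta$ and weights in $\{1,\lceil1/\lambda\rceil\}$;*
2. *an $\alpha$-approximation to vertex expansion;*
3. *returning a partition with $q_V\le\alpha\epsilon$ and with $q_E$ within a finite factor of the $\epsilon$-ORC optimum, for $\epsilon=2^{t+8}\kappa$, on unweighted graphs with the counting measure.*

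*Proof of Theorems 2 and 3.* Put $\zeta=\eta/4$. Take $C$ and $c'$ from Lemmas 5 and 6, and set $t=\lceil C/\zeta\rceil$. For Theorem 2, write $\Lambda=1/\lambda$. By choosing $c$ small, we may assume that $\Lambda$ exceeds any given function of $\eta$. Constants below may depend on $\eta$.

Suppose first that $2\Lambda^C\le n$. Apply Lemma 5 with $\beta=\alpha\Lambda^\zeta$. Then $\alpha\kappa=\Lambda^{-\zeta}$, so Theorem 8 applies. Since $N^{1/t}\le\Lambda^\zeta$, it gives the bound

$$\Omega\!\left(n\cdot\frac N\nu\cdot\Lambda\cdot N^{-1/t}\right)=\Omega\!\left(\frac{n\Lambda^{1-3\zeta}}{\alpha}\right).$$

Suppose instead that $n<2\Lambda^C\le\Lambda^{C+1}$. Apply Lemma 6 with parameter $\Lambda/2\le n/2$. If $c\le c'/(2C+2)$, then $\alpha\le n^c\le\Lambda^{c'/2}$, and Theorem 8 again applies. It gives $\Omega(n\Lambda^{1-3\zeta})$.

In both cases, the bound exceeds $n\Lambda^{1-\eta}/\alpha$ for large $\Lambda$. This proves Theorem 2.

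For Theorem 3, apply Lemma 6 with parameter $n/2$ and take $\alpha=n^{c'/2}$. Parts 2 and 3 of Theorem 8 give $\Omega(n^{2-3\zeta})$. □

## A. Constructions of Funnel Graphs

### A.1. Monomials: Proof of Lemma 5

**Parameters** Set

$$a=\lceil6/\zeta\rceil+2,\qquad \tau=\left\lceil\frac{\log\beta}{a(a-2)}\right\rceil,\qquad \sigma=2^{a+\lceil a^2/\zeta\rceil}.$$

Let $\ell=a\tau$, $b=\sigma\ell$ and $d=b/2^a$. Then $d$ is an integer and $d\ge\ell$.

Take $b$ variables indexed by $[\ell]\times[\sigma]$. Identify a word $g\in[\sigma]^\ell$ with the product of the $\ell$ variables indexed by $(j,g_j)$. A word agrees in more than $\tau$ positions with at most $2^\ell\sigma^{\ell-\tau}$ words. Greedy selection therefore gives a family of size at least

$$\sigma^\tau/2^\ell\ge2^{a^2\tau/\zeta}\ge\beta^{1/\zeta}\ge\Lambda$$

in which distinct words agree in at most $\tau$ positions. Let $\mathcal G$ consist of $\lfloor\Lambda\rfloor$ of these words.

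**The graph** Let $Y$ and $X$ be the sets of all monomials of degrees $d$ and $d+\ell$, respectively. For $g\in\mathcal G$, the matching $M_g$ joins each $y\in Y$ to $gy\in X$. An edge determines $g$, so the matchings are edge-disjoint. Their size is $N=|Y|$, which is at least $|\mathcal G|$ because $d\ge\ell$.

Let $C_g$ be the set of $y\in Y$ divisible by at least $\ell-\tau$ of the variables of $g$. Suppose $gy=g'y'$ with $g'\ne g$. Every variable that divides $g$ but not $g'$ must divide $y'$. Hence $y'\in C_g$, as Definition 2 requires.

**Counting** Let $N_j=\binom{b+j-1}{j}$ be the number of monomials of degree $j$. The ratio $N_j/N_{j-1}=(b+j-1)/j$ is at least $2^a$ for $1\le j\le d$, and at most $2^{a+1}$ for $j>d$. Consequently,

$$|C_g|\le2^\ell N_{d-\ell+\tau}\le2^{\ell-a(\ell-\tau)}N=2^{-a(a-2)\tau}N\le N/\beta,$$

and

$$|X|\le2^{a(a+1)\tau}N\le2^{a(a+1)}\beta^{1+3/(a-2)}N\le2^{a(a+1)}\beta\Lambda^\zeta N.$$

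The last step uses $\beta\le\Lambda^2$. Finally, $\nu\le2|X|\le2^{b+d+\ell}\le2^{3b}$, and $b=O_\zeta(\log\Lambda)$. Both bounds on $\nu$ follow. □

### A.2. Lattice Points: Proof of Lemma 6

**Parameters** Fix an integer $D$ so large that $m=2D+1$ satisfies $m/5\ge(3m)^{1-\zeta/2}$. Let $d=\lfloor\log\Lambda/\log(3m)\rfloor$ and $P=\{-D,\dots,D\}^d$.

Let $Y$ be a largest subset of $P$ on which the Euclidean norm is constant. It is symmetric about the origin, and $|Y|\ge m^d/(dD^2+1)$.

Let $\mathcal G\subseteq P$ be a maximal set whose pairwise squared distances are at least $d$. The number of $v\in\mathbb Z^d$ with $\|v\|^2<d$ is at most

$$e^d\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^d\le5^d.$$

Thus $\Delta=|\mathcal G|\ge(m/5)^d$.

**The graph** Let $X$ be a copy of $\{-2D,\dots,2D\}^d$ disjoint from $Y$, and put $N=\lceil|Y|/2\rceil$. For each $g\in\mathcal G$, symmetry lets us choose $N$ points $y\in Y$ with $\langle y,g\rangle\ge0$. The matching $M_g$ joins each chosen $y$ to $y+g\in X$. Again an edge determines $g$. Define

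$$C_g=\{y\in Y:\langle y,g\rangle\ge d/2\}.$$

Suppose edges of $M_g$ and $M_{g'}$ share the endpoint $y+g=y'+g'$, where $g'\neq g$. Expanding $\|y'+g'-g\|^2=\|y\|^2=\|y'\|^2$ gives

$$\langle y',g\rangle=\langle y',g'\rangle+\tfrac12\|g-g'\|^2\ge d/2.$$

Hence $y'\in C_g$.

**Counting** For a uniform $y\in P$, the inner product $\langle y,g\rangle$ is a sum of $d$ independent centered terms in $[-D^2,D^2]$. By Hoeffding's inequality,

$$\frac{|C_g|}{N}\le\frac{m^d e^{-d/(8D^4)}}{N}\le2(dD^2+1)e^{-d/(8D^4)}.$$

Since $d=\Theta_\zeta(\log\Lambda)$, this is at most $\Lambda^{-c'}$ for a suitable $c'>0$ and all large $\Lambda$.

The number of vertices is at most $(2m)^d+m^d\le\Lambda$, and $\Delta,N\le m^d\le\Lambda$. For large $\Lambda$, both $\Delta$ and $N$ are at least

$$(m/5)^d\ge\big(\Lambda/(3m)\big)^{1-\zeta/2}\ge\Lambda^{1-\zeta}.\qquad\square$$

## B. Analysis of the Reduction: Proof of Theorem 8

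### B.1. The instances

Take $\lfloor n/(2\nu)\rfloor$ disjoint copies of the funnel graph. List all their matchings as $M_1,\dots,M_B$, with associated sets $C_1,\dots,C_B$. Then $B\ge n\Delta/(4\nu)$. Number the edges of each matching by $[N]$. Add *spare* vertices to bring the total to $n$, so that at least $n/2$ vertices are spare.

The stream has two parts.

1. **Alice** holds $z^1,\dots,z^B$. For all $j$ and $a$, she inserts the $a$-th edge of $M_j$, with weight $1$, exactly when $z^j_a=1$.
2. **Bob** holds $i$, $Q$ and a vector $u\in\{0,1\}^k$. His $j$-th *block* is the set of $X$-endpoints of the edges of $M_i$ indexed by $Q_j$. It is *active* if $u_j=1$. He joins the vertices of each active block by a path. He also joins each *root*, as specified next, to every other vertex outside the active blocks.

We use two versions of this construction.

- In the **weighted instance**, used for part 1, a single spare vertex is a root. Bob's edges have weight $W=\lceil1/\lambda\rceil$, and $\mu$ is the degree measure. Put $\operatorname{val}[S,T]=q_{G,\lambda}[S,T]/\lambda$.
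- In the **unweighted instance**, used for parts 2 and 3, every spare vertex is a root. All weights are $1$, and $\mu$ is the counting measure. Put $\operatorname{val}[S,T]=q_V[S,T]$ if $\delta_E[S,T]=\emptyset$, and $\operatorname{val}[S,T]=\infty$ otherwise.

Both graphs are simple. In the weighted instance, $\Delta\le W$ and $1\le\lambda W\le2$. Every non-root vertex $v$ therefore satisfies

$$W\le\mu_v\le3W,\qquad 1\le\lambda\mu_v\le6.\tag{1}$$

The blocks contain at most $N/8\le n/32$ vertices. So the root $r$ has $\mu_r\ge Wn/2$, and

$$\mu(V)\le7\mu_r.\tag{2}$$

Call the $j$-th block *empty* if $z^i$ vanishes on $Q_j$. An empty block has $p_j=0$. Finally, set

$$\epsilon_1=2^{t+8}\kappa,\qquad\epsilon_2=\frac1{120t}.$$

The hypothesis of Theorem 8 gives $\alpha\epsilon_1\le\epsilon_2$.

### B.2. Good partitions and empty blocks

**Lemma 9.** *If $u$ is uniform and independent of $(z,i,Q)$, then with probability at least $0.99$ there is a partition with $\delta_E=\emptyset$ and $\operatorname{val}=q_V\le\epsilon_1$.*

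*Proof.* Each block is active and empty with probability $2^{-t-1}$, independently of the others. For large $N$, with probability at least $0.99$ there are at least $k2^{-t-2}$ such blocks. Their union $A$ then has $|A|\ge2^{-t-6}N$.

Take $S=A\cup C_i$ and $T=V\setminus A$, so that the overlap is $C_i$. None of Bob's edges leaves $A$, and Alice inserted no edge of $M_i$ at $A$. By Definition 2, her other edges at $A$ end in $C_i$. Thus $\delta_E[S,T]=\emptyset$.

Both $S$ and $T$ contain at least $|A|$ non-root vertices. Using (1) in the weighted instance, we obtain $q_V[S,T]\le3|C_i|/|A|\le\epsilon_1$ in both instances. □

The converse must cover all partitions, including very unbalanced ones.

**Lemma 10.** *For any $u$, suppose $\operatorname{val}[S,T]\le\epsilon_2$. Then some root $r$ lies outside the overlap. Name the sides so that $r\notin S$. Then $S$ meets an active block, and at least an $18/19$ fraction of the active blocks that it meets are empty.*

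*Proof.* If all roots lay in the overlap, the value would be at least $1/7$ in the weighted instance, by (2), and at least $1/2$ in the unweighted one. So $r$ exists.

Let $K=|\delta_E[S,T]|+|\delta_V[S,T]|$ count the boundary elements. In the weighted instance, (1) gives

$$K\le w(\delta_E)+\lambda\mu(\delta_V)\le\epsilon_2\lambda\mu(S)\le6\epsilon_2|S|.$$

In the unweighted instance, $K\le\epsilon_2|S|$. In both cases,

$$K\le\frac{|S|}{20t}.\tag{3}$$

Let $n_0$ be the number of vertices of $S$ outside the active blocks. Let $n_1$ and $n_2$ be the numbers of nonempty and empty active blocks meeting $S$, respectively.

Every path from $S$ to $r$ contains a cut edge or an overlap vertex, and that vertex is not $r$. Hence any family of such paths that pairwise share only $r$ has size at most $K$.

The vertices counted by $n_0$ are adjacent to $r$, so $n_0\le K$. For each block counted by $n_1$, start at one of its vertices in $S$. Follow the block's path to a vertex whose edge in $M_i$ is present, cross that edge to $Y$, and step to $r$. The blocks are disjoint and $M_i$ is a matching, so these paths share only $r$. Thus $n_1\le K$.

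It follows that

$$|S|\le n_0+t(n_1+n_2)\le2tK+tn_2.$$

Substituting in (3) gives $K\le K/10+n_2/20$, and so $n_1\le K\le n_2/18$. If $n_2=0$, then $K=0$ and $S=\emptyset$, which is impossible. □

### B.3. Completing the proof

Suppose an algorithm uses $s\le10^{-6}BN^{1-1/t}$ bits. Let $\Pi$ be its memory after Alice's edges. Lemma 7 holds for every fixing of the algorithm's random bits, so it also holds when Bob is given those bits. Bob can finish the computation from $\Pi,i,Q,u$.

**Estimating the optimum** Scale the estimate so that it approximates $\min\operatorname{val}$.

If $u=p$, no active block is empty. Lemma 10 gives $\min\operatorname{val}>\epsilon_2$, so the estimate exceeds $\epsilon_2$ with probability at least $2/3$.

If $u$ is uniform and independent, Lemma 9 shows that the estimate is at most $\alpha\epsilon_1\le\epsilon_2$ with probability at least $2/3-0.01$.

The two distributions of $(\Pi,i,Q,u)$ are therefore at distance more than $0.3$, contradicting Lemma 7.

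**Finding a partition** Bob draws $u$ uniformly using his own randomness. Suppose the event of Lemma 9 occurs and the algorithm succeeds. In parts 1 and 2, the output has value at most $\alpha\epsilon_1$. In part 3, the $\epsilon_1$-ORC optimum is zero, so the output has no cut edges and again has value at most $\alpha\epsilon_1$.

Bob now picks a root outside the overlap. He chooses a uniformly random active block, with index $j$, among those meeting the side that avoids this root. If this is impossible, he sets $j=1$. By Lemma 10,

$$\Pr[p_j=0]\ge\left(\frac23-0.01\right)\frac{18}{19}>0.6.$$

The index $j$ is computed without access to $p$. If $p$ were replaced by an independent uniform vector, this probability would be $1/2$. This also contradicts Lemma 7.

Hence $s>10^{-6}BN^{1-1/t}$, and the theorem follows from $B\ge n\Delta/(4\nu)$. □

## C. Other Proofs

### C.1. Proof of Lemma 7

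We follow the Fourier method of Gavinsky et al. (2007) and Verbin & Yu (2011). Norms and Fourier coefficients are taken with respect to the uniform measure. We use the hypercontractive inequality (O'Donnell, 2014, Chapter 9): for $g:\{0,1\}^N\to\mathbb R$ and $0\le\rho\le1$,

$$\sum_{A\subseteq[N]}\rho^{|A|}\hat g(A)^2\le\|g\|_{1+\rho}^2.$$

**Truncation** Given $(\Pi,i)$, let $f$ be the conditional density of $z^i$ relative to the uniform measure. Since the strings are independent,

$$\mathbb E\log f(z^i)=\frac1B\sum_{j=1}^BI(z^j;\Pi)\le\frac sB.$$

The negative part of $\log f(z^i)$ has expectation at most $\max_{0<x\le1}x\log(1/x)<1$. Put $h=10^{-3}N^{1-1/t}$ and $g=f\cdot\mathbf 1[f\le2^h]$. Markov's inequality gives

$$\mathbb E_{\Pi,i}\big[1-\hat g(\emptyset)\big]=\Pr[f(z^i)>2^h]\le\frac{s/B+1}{h}\le10^{-3}+\frac1h.\tag{4}$$

Let $w_\ell=\sum_{|A|=\ell}\hat g(A)^2$ for $\ell\ge1$. Since $0\le g\le2^h$ and $\|g\|_1\le1$, we have $\|g\|_{1+\rho}^2\le4^{h\rho}$. Taking $\rho=\min\{1,\ell/h\}$ yields

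$$w_\ell\le\big(4\max\{1,h/\ell\}\big)^\ell.$$

**The parities** Given also $Q$, let $F$ and $F'$ be the densities on $\{0,1\}^k$ obtained by pushing $f$ and $g$ through the parity map. Thus $F$ is the conditional density of $p$, and

$$\tfrac12\|F-1\|_1\le1-\hat g(\emptyset)+\tfrac12\|F'-\hat g(\emptyset)\|_2.\tag{5}$$

For $J\subseteq[k]$, we have $\widehat{F'}(J)=\hat g\big(\bigcup_{j\in J}Q_j\big)$. This union is a uniformly random set of size $|J|t$. By Parseval's identity and the standard bounds on binomial coefficients,

$$\mathbb E_Q\|F'-\hat g(\emptyset)\|_2^2=\sum_{j=1}^k\frac{\binom kj}{\binom N{jt}}w_{jt}\le\sum_{j=1}^k\left[\frac{ek}{j}\left(\frac{4\max\{jt,h\}}N\right)^t\right]^j.$$

If $jt\le h$, the bracket is at most $N(4h/N)^t=0.004^t$. If $jt>h$, it is at most $e(4kt/N)^t\le e/4<0.7$. The sum is therefore at most

$$2(0.004)^2+4(0.7)^{h/t},$$

which is below $10^{-4}$ for large $N$. Averaging (5), and using (4) and the Cauchy–Schwarz inequality, bounds the total variation distance by $10^{-3}+1/h+0.005<0.01$. □

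### C.2. Proof of Theorem 1

The *strength* $k_e$ of an edge is the largest $k$ such that $e$ lies in an induced subgraph with minimum cut at least $k$. We use three standard facts, the first two from Benczúr & Karger (2015) and the third from Karger & Stein (1996).

1. $\sum_ew_e/k_e\le n-1$.
2. For $\theta>0$, keep the edges with $k_e\ge\theta$ and give them weights $w_e/k_e$. Every nontrivial component has minimum cut at least $1$. Over all $\theta$, there are $O(n)$ distinct components.
3. For each integer $j\ge1$, a graph with minimum cut at least $1$ has at most $n^{2j}$ cuts of weight at most $j$.

**Sampling** Let $\rho=C_0\log n/(\lambda\gamma^2)$ for a large constant $C_0$. Let $\pi_e$ be $\min\{1,\rho w_e/k_e\}$, rounded up to a power of two. Keep each edge independently with probability $\pi_e$, and give it the integer weight $w_e/\pi_e$. By the first fact, the sample $H$ has $O(\rho n)$ edges with high probability.

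Consider a tripartition $(L,C,R)$ of $V$, with empty parts allowed. Let $\varphi_e=1$ for edges between $L$ and $R$, let $\varphi_e=\lambda$ for edges with exactly one end in $C$, and let $\varphi_e=0$ otherwise. We claim that sampling preserves every sum $\sum_ew_e\varphi_e$ within a factor $1\pm\gamma$. Since

$$\sum_ew_e\varphi_e=\int_0^\infty\sum_{e:\,k_e\ge\theta}\frac{w_e}{k_e}\varphi_e\,d\theta,$$

it suffices to prove the claim for each weighted component in the second fact.

Fix such a component and a tripartition of its vertices. Let $b$ be the weight of the edges joining different parts. If $b=0$, there is nothing to prove. Otherwise $b\ge1$, and the sum to be preserved is at least $\lambda b$. Each term with $\pi_e<1$ contributes at most $1/\rho$ to the sampled sum. A Chernoff bound gives failure probability at most $2\exp(-\gamma^2\rho\lambda b/3)$.

The cuts defined by $L$ and by $R$ each have weight at most $b$. By the third fact, there are $n^{O(j)}$ tripartitions with $j\le b<j+1$. A union bound over these, over $j$, and over the components proves the claim with failure probability at most $n^{-4}$.

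**The hybrid objective** Taking $C=\emptyset$ shows that all ordinary cuts, and hence all degrees, are preserved within $1\pm\gamma$. Now take $(L,C,R)=(S\setminus T,\,S\cap T,\,T\setminus S)$. Subtracting $\lambda$ times the cut around $C$ from the sum in the claim gives

$$|w_H(\delta_E)-w(\delta_E)|\le\gamma\,w(\delta_E)+2\gamma\lambda\,w(E(C,V\setminus C)).$$

The cut around $C$ weighs at most $\mu(C)$. Thus the numerator $w(\delta_E)+\lambda\mu(\delta_V)$ of $q_{G,\lambda}$ is preserved within $1\pm3\gamma$, and the denominator within $1\pm\gamma$.

**One pass** The numerator and the degrees are additive over unions of edge sets, so the usual merge-and-reduce scheme applies. Read the stream in batches of the sparsifier's size, and keep at most one sparsifier at each of $O(\log n)$ levels. Whenever two occupy the same level, sparsify their union and move it up one level. Using accuracy $\Theta(\gamma/\log n)$ at each step gives total error at most $\gamma$ and memory $\tilde O(n/(\lambda\gamma^2))$. There are $O(n^2)$ steps, so all succeed with high probability.

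**Larger approximation factors** Set $\lambda'=\alpha\lambda/2$. Every overlapping partition satisfies

$$q_{G,\lambda}\le q_{G,\lambda'}\le\frac\alpha2\,q_{G,\lambda}.$$

Build the sparsifier for $\lambda'$ with $\gamma=1/3$, and optimize over it by exhaustive search. This gives a $2$-approximate partition and value for $\lambda'$, which are $\alpha$-approximations for $\lambda$. The memory used is $\tilde O(n/(\alpha\lambda))$. □
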